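# How Small Can a Low-Rank Model of Chirps Be? A Near-Linear Lifting and a Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Ge and Wang characterized the identifiability of $K$ chirps from $N\ge 2K$ regularly spaced noiseless samples by a rank constraint on a Hankel–Toeplitz matrix of order about $N^3/2$, most of whose entries are auxiliary unknowns. Here the order is reduced to at most $10N+2K\ln K$ with no loss of exactness. Among formulations of the same type, this is optimal up to a logarithmic factor when $2K<N=O(K)$. It is then proved that the auxiliary unknowns cannot be traded for nonlinearity of low degree. Take any matrix whose entries are polynomials of degree at most $d$ in the samples and their conjugates. At almost every mixture of $K$ chirps, it keeps a fraction at least $1-d/\sqrt K$ of its largest rank, and at least $3^{-d}$ if $d\le K$. These bounds do not depend on $N$ or on the size of the matrix. For large $N$, degree $3K+1$ suffices to make the fraction zero.

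## 1. Introduction

A linear chirp is a complex exponential whose phase is quadratic in time. Mixtures of chirps occur in radar, sonar and communications, where their amplitudes, initial frequencies and rates must be recovered from samples. When all rates vanish, one fact solves the problem: the Hankel matrix of $K$ sinusoids has rank at most $K$. Prony's method and ESPRIT [3] rest on this structure. We study what can replace it for chirps.

A first family of substitutes uses products of samples. The instantaneous autocorrelation turns one chirp into a sinusoid, which underlies the Wigner–Ville distribution and the polynomial-phase transform [4]. With several chirps, cross terms appear. Higher-order products attenuate them [5].

A second family adds unknowns. The samples are regarded as values, along a parabola, of a two-dimensional (2-D) sum of sinusoids whose other values are to be completed. Yang and Xi [2] obtained convex relaxations of orders $O(N^3)$ and $O(N^2)$ in this way. Yang, Ge and Wang [1, Theorem 4], using the Hankel–Toeplitz model of [6], obtained a rank-constrained problem that has a unique solution exactly when the chirps are identifiable. Both its order and its number of unknowns grow as $N^3$. We know of no smaller exact formulation of this type in the literature.

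Limits on rank-based methods have been studied in algebraic complexity [7, 8]. Those barriers concern linear maps on tensors and forms, and they grow with the dimension. Closer in technique are the rank bounds for design matrices [9, 10], whose scaling argument we adapt in Lemma 1. The approximation scheme of [12] also raises the rank of a polynomial matrix step by step, using perturbations chosen for the given matrix.

This paper determines how far the formulation of [1] can be reduced, up to gaps stated in Section 6. The findings are as follows.

- For $N\ge2K$, an exact formulation exists with order at most $10N+2K\ln K$ and $O(N^2\log N)$ unknowns.
- For $N>2K$, every exact formulation of the same Hankel–Toeplitz type has order greater than $K$ and at least $K\sqrt{N/5}$ distinct Hankel entries.
- Without auxiliary unknowns, a polynomial matrix of degree $d$ loses at most a fraction $d/\sqrt K$ of its rank on generic mixtures. This follows from a theorem on harmonic retrieval with any finite sampling pattern in any dimension.
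- The least degree at which the remaining fraction can be made arbitrarily small, with $N$ and the matrix size free, lies between $K+1$ and $3K+1$.

Section 2 defines the models and Section 3 proves the theorems. Section 4 explains how to read off the parameters. Section 5 gives examples that limit further improvement, and Section 6 concludes.

## 2. Problem Description

Write $e(x)=e^{2\pi ix}$ and fix $0<\delta<\frac12$. The samples are
$$y[n]=\sum_{k=1}^K s_k\,e(f_kn+\tau_kn^2),\qquad 0\le n<N,\tag{1}$$
where $s_k\in\mathbb C$, $f_k\in\mathbb R/\mathbb Z$ and $|\tau_k|\le\delta$. Put $\omega_k=(f_k,\tau_k)$, and let $\Sigma_K\subset\mathbb C^N$ be the set of vectors (1).

A *representation* of $y$ is such a sum with distinct $\omega_k$ and nonzero $s_k$, taken up to order. A representation with $K$ terms is *identifiable* if $y$ has no other with at most $K$ terms.

Let $A\subset\mathbb Z^2$ be finite, with $(n,n^2)\in A+A$ for $0\le n<N$. For arrays $Y$ on $A+A$ and $t$ on $A-A$, set
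$$H=[Y(a+b)]_{a,b\in A},\qquad T=[t(a-b)]_{a,b\in A}.$$
Let $T_\delta$ be indexed by the integers $j$ with $(0,j),(0,j+1)\in A$, and have entries
$$T_\delta[j,l]=t(0,j-l+1)+t(0,j-l-1)-2\cos(2\pi\delta)\,t(0,j-l).$$
The *lifting on $A$* asks for $Y,t$ such that
$$\begin{bmatrix}\overline T&\overline H\\H&T\end{bmatrix}\succeq0\ \text{ has rank at most }K,\qquad T_\delta\succeq0,\qquad Y(n,n^2)=y[n]\quad(0\le n<N).\tag{2}$$
Its *order* is $2|A|$. It is *exact* if (2) is feasible precisely when $y\in\Sigma_K$.

The problem of [1] is the case where $A$ is a $\frac{M+1}2\times\frac{(M-1)^2+2}2$ rectangle and $M\ge\max\{N,2K+1\}$ is odd. We take the sign of the cosine term from [1, Lemma 2].

For any $A$, the parameters in (1) give a solution of (2):
$$Y(c)=\sum_ks_k\,e(c\cdot\omega_k),\qquad t(c)=\sum_k|s_k|\,e(c\cdot\omega_k).\tag{3}$$
Indeed, the block matrix is then the Gram matrix of the vectors $v_a=\overline{u_a}$ followed by the vectors $u_a=(\sqrt{s_k}\,e(a\cdot\omega_k))_k$. Also $T_\delta\succeq0$, because $\cos2\pi\tau_k\ge\cos2\pi\delta$.

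We also consider matrices with no prescribed structure. A *model of degree $d$ with $L$ auxiliary entries* is a matrix $\Phi$, of any size, whose entries are polynomials of total degree at most $d$. The variables are the samples, $L$ further values $Y(c)$ or $t(c)$ with $c\in\mathbb Z^2$, and the conjugates of all these.

Let $R$ be the largest rank of $\Phi$ over all values of the variables. Let $r_K$ be its largest rank over the values given by (1) and (3). Minors are real-analytic in the chirp parameters, so $r_K$ is attained for almost all parameters. The model is of low rank when $r_K/R$ is small. For example, the block matrix in (2) has $d=1$, $r_K\le K$ and $R=2|A|$.

## 3. Theory

We begin with a necessary condition on $A$. It uses the fact that a nonzero difference $(n-n',n^2-n'^2)$ determines $n$ and $n'$.

**Theorem 1.** *If $N>2K$ and the lifting on $A$ is exact, then $2|A|>K$ and $|A+A|\ge K\sqrt{N/5}$.*

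*Proof.* If $2|A|\le K$, the rank constraint is void. Every $y$ is a sum of $N$ sinusoids, so (3) then makes every $y$ feasible. But $\Sigma_K$ has measure zero, since $4K<2N$. Hence $2|A|>K$.

Put $\mu=|A+A|/|A|$. Plünnecke's inequality [15] gives a nonempty $X\subset A$ with $|X+A+A|\le\mu^2|X|$. Let $P=\{(n,n^2):0\le n<N\}\subset A+A$.

The equation $x+p=x'+p'$, with $x,x'\in X$ and $p,p'\in P$, has $|X|N$ solutions with $x=x'$. It has at most one for each pair $x\ne x'$. By Cauchy–Schwarz,
$$\mu^2|X|\ge|X+P|\ge\frac{|X|N^2}{N+|X|}.$$
Thus $|A+A|\ge|A|N/\sqrt{N+|A|}$. This expression increases with $|A|$. Substituting $K/2$ for $|A|$ and using $K/2<N/4$ gives the claim. ∎

The bound on the order is nearly attained. Let $\mathbb N=\{0,1,\dots\}$ and define
$$\begin{aligned}
C&=\{(j,l)\in\mathbb N^2:\max(j,1)\max(l,1)\le K\},\\
A_0&=C\cup\{(j,0):0\le j<N\}\cup\{(0,l):0\le l<2N+K\},\\
A^*&=A_0\cup\{(0,n^2):0\le n<N\}.
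\end{aligned}$$

**Theorem 2.** *Let $N\ge2K$. The lifting on $A^*$ is exact, has order at most $10N+2K\ln K$, and has $O(N^2\log N)$ unknowns. A representation of $y$ with $K$ terms is identifiable if and only if this lifting has a unique solution.*

The first step below is a flat-extension argument in the manner of Curto and Fialkow [13]. It is carried out on a hyperbolic cross, as in Sauer's multivariate Prony method [14]. The second step reaches the points $(0,n^2)$ without filling the gaps between them.

*Proof.* We have $|C|=1+2K+\sum_{j=1}^K\lfloor K/j\rfloor\le1+3K+K\ln K$. The other three sets add at most $N-1-K$, $2N-1$ and $N$ points. Hence $|A^*|\le5N+K\ln K$. The sets $C\pm C$ have $O(K^2)$ points, and $A^*\setminus C$ has $O(N)$ points. So $|A^*\pm A^*|=O(N^2\log N)$.

Take a solution of (2). With inner products linear in the first argument, there are $u_a,v_a\in\mathbb C^K$ such that
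$$\langle u_a,u_b\rangle=t(a-b),\qquad\langle v_a,v_b\rangle=\overline{t(a-b)},\qquad\langle u_a,v_b\rangle=Y(a+b).$$
The norm of $\sum c_au_a$ depends on the indices only through their differences. This gives a *shift rule*: a linear relation among the $u_a$ stays true when all its indices are translated within $A^*$.

*Step 1: two commuting unitaries.* Order $C$ lexicographically. Let $\Delta$ consist of the $p\in C$ for which $u_p$ is not in the span of its predecessors. Then $\{u_p:p\in\Delta\}$ is a basis of $E=\operatorname{span}\{u_a:a\in C\}$, so $|\Delta|\le K$. Let $e_1,e_2$ be the coordinate vectors of $\mathbb Z^2$.

We claim that $\Delta$ is a down-set: if $b\in\Delta$ and $a=b-e_m\in\mathbb N^2$, then $a\in\Delta$. We argue by induction on $b$. The elements of $\Delta$ before $b$ form a down-set of size at most $K$. Each such element $p=(j,l)$ therefore satisfies $(j+1)(l+1)\le K$, and so $p+\{0,1\}^2\subset C$.

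If $a\notin\Delta$, then $u_a$ is a combination of the $u_p$ with $p\in\Delta$ and $p<a$. Shifting by $e_m$ expresses $u_b$ through its predecessors in $C$, a contradiction. This proves the claim, and it follows that $\Delta+\{0,1\}^2\subset C$.

Define operators on $E$ by $Zu_p=u_{p+e_1}$ and $Wu_p=u_{p+e_2}$ for $p\in\Delta$. They preserve inner products, so they are unitary. By the shift rule, $Zu_a=u_{a+e_1}$ whenever $u_a\in E$ and $a+e_1\in A^*$, and likewise for $W$. In particular,
$$ZWu_p=u_{p+e_1+e_2}=WZu_p.$$
Write $U^{(j,l)}=Z^jW^l$. Since $A_0$ is a down-set, induction gives
$$u_a=U^au_0\tag{4}$$
for all $a\in A_0$.

*Step 2: the squares.* Suppose that (4) holds at $(0,n^2)$, where $n\le N-2$. Since $\dim E\le K$, the Cayley–Hamilton theorem gives
$$u_{(0,n^2)}=W^{n^2}u_0=\sum_{l<K}c_lu_{(0,l)}$$
for some $c_l$. Shift this relation by $(0,2n+1)$. The indices on the right remain in $A_0$, so
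$$u_{(0,(n+1)^2)}=\sum_{l<K}c_lW^{l+2n+1}u_0=W^{(n+1)^2}u_0.$$
Thus (4) holds throughout $A^*$.

*Step 3: exactness.* We show that
$$\langle x,v_b\rangle=\langle U^bx,v_0\rangle\qquad(x\in E,\ b\in A^*).\tag{5}$$
For $b\in\Delta$, this follows by induction from $\langle u_p,v_{b+e_m}\rangle=\langle u_{p+e_m},v_b\rangle$. For general $b$ and $p\in\Delta$, we then get
$$\langle u_p,v_b\rangle=\langle u_b,v_p\rangle=\langle U^{p+b}u_0,v_0\rangle=\langle U^bu_p,v_0\rangle.$$

Choose an orthonormal basis $\xi_k$ of $E$ with $U^c\xi_k=e(c\cdot\omega_k)\xi_k$, where $\omega_k=(f_k,\tau_k)$ and $|\tau_k|\le\frac12$. Put $\alpha_k=\langle u_0,\xi_k\rangle$ and $\beta_k=\langle v_0,\xi_k\rangle$.

The basis $\{u_p\}$ has coordinate matrix $[\alpha_ke(p\cdot\omega_k)]$. Hence every $\alpha_k$ is nonzero, and $V=[e(p\cdot\omega_k)]_{p\in\Delta,k}$ is invertible. By (4) and (5),
$$Y(c)=\sum_k\alpha_k\overline{\beta_k}\,e(c\cdot\omega_k),\qquad t(c)=\sum_k|\alpha_k|^2e(c\cdot\omega_k).\tag{6}$$

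The constraint $T_\delta\succeq0$ now gives
$$\sum_k|\alpha_k|^2(\cos2\pi\tau_k-\cos2\pi\delta)\,|h(e(\tau_k))|^2\ge0$$
for every polynomial $h$ of degree less than $K$. Choose $h$ to vanish at all but one of the distinct values $e(\tau_k)$. This shows that $|\tau_k|\le\delta$ for each $k$. Therefore $y\in\Sigma_K$ by (6), and the lifting is exact.

*Step 4: uniqueness.* Suppose that a $K$-term representation of $y$ is identifiable. Then (6) must reproduce it. So $E=\mathbb C^K$ and $\alpha_k\overline{\beta_k}=s_k$, and (5) gives $v_b=U^{-b}v_0$.

Comparing $\langle u_p,u_0\rangle$ with $\overline{\langle v_p,v_0\rangle}$ for $p\in\Delta$ gives $V(|\alpha_k|^2-|\beta_k|^2)_k=0$. Thus $|\alpha_k|^2=|\beta_k|^2=|s_k|$, and the solution is (3).

Conversely, the function $c\mapsto\langle U^cu_0,v_0\rangle$ on all of $\mathbb Z^2$ is determined by $(Y,t)$. For a solution (3), compute it with the Gram vectors of Section 2. There $Z$ and $W$ are restrictions of $\operatorname{diag}(e(f_k))$ and $\operatorname{diag}(e(\tau_k))$, so the function equals $\sum_ks_ke(c\cdot\omega_k)$. Distinct characters of $\mathbb Z^2$ are linearly independent. Hence different representations give different solutions. ∎

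Theorem 1 leaves open whether a matrix of another structure could dispense with auxiliary unknowns. We answer this for general sampling patterns.

Let $\Gamma\subset\mathbb Z^q$ be finite, and let $\Theta\subset\mathbb R^q$ be a box with nonempty interior. Put $x(\theta)=(e(\gamma\cdot\theta))_{\gamma\in\Gamma}$ and
$$\mathcal M_K=\Big\{\sum_{k=1}^K\rho_kx(\theta_k):\rho_k\ge0,\ \theta_k\in\Theta\Big\},\qquad\mathcal M_0=\{0\}.$$
Complex amplitudes are included by making their phase a coordinate of $\theta$.

Fix an integer $g\ge1$ such that every nonzero vector has at most $g$ expressions $\gamma-\gamma'$ with $\gamma,\gamma'\in\Gamma$. Put $\kappa=g+1$. Let $S_K$ be a sum of $K$ independent steps, each equal to $1$, $-1$ or $0$ with probabilities $1/\kappa$, $1/\kappa$ and $1-2/\kappa$.

**Theorem 3.** *Let $\Phi$ be a matrix of polynomials of degree at most $d\ge1$ on $\mathbb C^\Gamma$. Let $R$ and $r_K$ be its largest ranks on $\mathbb C^\Gamma$ and on $\mathcal M_K$. Then*
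$$R-r_K\le R\cdot\mathbb P(-d\le S_K<d).\tag{7}$$
*In particular, $r_K\ge\kappa^{-d}R$ if $d\le K$. If $g\ge2$, then also*
$$r_K\ge\Big(1-d\sqrt{\frac{\kappa}{3K}}\Big)R.\tag{8}$$

Two lemmas are needed. The first treats linear maps and one component. It combines operator scaling [11], obtained by norm minimization as in [16], with the trace inequality used in [9, 10].

**Lemma 1.** *Let $\Lambda$ be a linear map from $\mathbb C^\Gamma$ to matrices. For each $z\in\mathbb C^\Gamma$ there is $\theta\in\Theta$ with $\operatorname{rank}\Lambda(x(\theta))\ge\kappa^{-1}\operatorname{rank}\Lambda(z)$.*

*Proof.* We may assume $m=\operatorname{rank}\Lambda(z)\ge1$. Pass to an $m\times m$ submatrix that is invertible at $z$, and write it as $\sum_\gamma x_\gamma B_\gamma$. Let $r$ be the largest rank on $\Theta$ of
$$G(\theta)=\sum_\gamma e(\gamma\cdot\theta)B_\gamma.$$
The minors of order $r+1$ are trigonometric polynomials that vanish on $\Theta$. Hence $\operatorname{rank}G(\theta)\le r$ on all of $\mathbb R^q$.

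Consider the closure of the set of tuples $(PB_\gamma Q)_\gamma$ with $\det P=\det Q=1$. On this closure the rank bound persists, and $\det\sum_\gamma z_\gamma B_\gamma$ keeps its nonzero value. Replace $(B_\gamma)$ by an element that minimizes $\sum_\gamma\|B_\gamma\|_F^2$. This element is nonzero.

Differentiate the norm along $P=\exp(sX)$ and along $Q=\exp(sX)$, for traceless Hermitian $X$. It follows that $\sum B_\gamma B_\gamma^H$ and $\sum B_\gamma^HB_\gamma$ are scalar. They have the same trace, so after rescaling both equal $I$. Then
$$GG^H=I+\sum_{\nu\ne0}e(\nu\cdot\theta)\sum_{\gamma-\gamma'=\nu}B_\gamma B_{\gamma'}^H.$$

Average over $\theta\in[0,1]^q$. We get $\mathbb E\operatorname{tr}GG^H=m$. By Parseval and Cauchy–Schwarz,
$$\mathbb E\|GG^H\|_F^2\le m+g\sum_{\gamma,\gamma'}\operatorname{tr}\big(B_\gamma B_{\gamma'}^HB_{\gamma'}B_\gamma^H\big)=\kappa m.$$
Finally, $(\operatorname{tr}GG^H)^2\le r\|GG^H\|_F^2$ at every $\theta$. Averaging gives $m^2\le r\kappa m$. ∎

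The second lemma records two standard facts. We write $\operatorname{null}$ for the dimension of the kernel.

**Lemma 2.** *Let $F(\rho)=F_0+\rho F_1+O(\rho^2)$ be a square matrix polynomial. Let $w$ be the rank of the map $\ker F_0\to\operatorname{coker}F_0$ induced by $F_1$. Then, for all small $\rho>0$,*
$$\operatorname{null}F(\rho)\le\operatorname{null}F_0-w,\qquad\operatorname{null}\begin{bmatrix}F_0&F_1\\0&F_0\end{bmatrix}=2\operatorname{null}F_0-w.$$

*Proof.* Choose bases with $F_0=\operatorname{diag}(I,0)$. The induced map is the lower right block $F_{22}$ of $F_1$. The Schur complement of the upper left block of $F(\rho)$ is $\rho(F_{22}+O(\rho))$, which has rank at least $w$ for small $\rho>0$. This gives the inequality.

A vector $(\xi,\eta)$ is in the kernel of the block matrix exactly when $F_0\eta=0$ and $F_0\xi=-F_1\eta$. The admissible $\eta$ form a space of dimension $\operatorname{null}F_0-w$. For each of them, $\xi$ ranges over a coset of $\ker F_0$. This gives the equality. ∎

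*Proof of Theorem 3.* We may assume $R\ge1$. Pass to an $R\times R$ submatrix, still called $\Phi$, that is invertible at some $z$.

For a square matrix $J$, let $\Phi_J(y)$ be the block matrix obtained by substituting $J$ for $\lambda$ in each entry of $\Phi(y+\lambda z)$. Let $J_\ell$ be the nilpotent Jordan block of size $\ell$. Define
$$c_k(\ell)=\min_{y\in\mathcal M_k}\operatorname{null}\Phi_{J_\ell}(y),\qquad c_k(0)=0.$$
Since $\Phi_{J_1}=\Phi$, we have $R-r_K\le c_K(1)$. We will show that $c_k(\ell)$ satisfies a discrete heat inequality.

*Initial values.* The polynomial $\det\Phi(\lambda z)$ is nonzero and has degree at most $dR$. Let $m_1,\dots,m_R$ be the orders at $0$ of the diagonal entries in the Smith form of $\Phi(\lambda z)$. Then $\sum_j m_j\le dR$, and
$$c_0(\ell)=\sum_j\min(m_j,\ell)\le R\min(d,\ell).\tag{9}$$

*Adding one component.* Fix $\ell\ge1$. Each minimum defining $c_k$ is attained for almost all parameters. So one $y\in\mathcal M_k$ attains it simultaneously for $\ell-1$, $\ell$ and $\ell+1$.

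Let $F_0=\Phi_{J_\ell}(y)$, and let $F_1(x)$ be the derivative of $\Phi_{J_\ell}$ at $y$ in the direction $x$. Let $\Lambda(x):\ker F_0\to\operatorname{coker}F_0$ be the map induced by $F_1(x)$. It is linear in $x$.

Put $J'=\begin{bmatrix}J_\ell&I\\0&J_\ell\end{bmatrix}$. Every polynomial $h$ satisfies
$$h(J')=\begin{bmatrix}h(J_\ell)&h'(J_\ell)\\0&h(J_\ell)\end{bmatrix}.$$
Differentiating $\Phi(y+\lambda z)$ in $\lambda$ is the same as differentiating in $y$ along $z$. Hence, up to a permutation of rows and columns,
$$\Phi_{J'}(y)=\begin{bmatrix}F_0&F_1(z)\\0&F_0\end{bmatrix}.$$

Also $J'^{\,\ell+1}=0\ne J'^{\,\ell}$ and $\operatorname{null}J'\le2$. Thus $J'$ is similar to $J_{\ell+1}\oplus J_{\ell-1}$. The equality in Lemma 2 gives
$$\operatorname{rank}\Lambda(z)=2c_k(\ell)-c_k(\ell+1)-c_k(\ell-1).$$

By Lemma 1, some $\Lambda(x(\theta))$ has at least $1/\kappa$ of this rank. Apply the inequality in Lemma 2 to $\Phi_{J_\ell}(y+\rho x(\theta))$. Since $y+\rho x(\theta)\in\mathcal M_{k+1}$, we obtain
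$$c_{k+1}(\ell)\le\Big(1-\frac2\kappa\Big)c_k(\ell)+\frac{c_k(\ell+1)+c_k(\ell-1)}{\kappa}.\tag{10}$$

*Solving the recursion.* Let $\psi(j)=\max(-d,\min(j,d))$ and $b_k(\ell)=R\,\mathbb E\,\psi(\ell+S_k)$. Then $b_k$ satisfies (10) with equality, and $b_k(0)=0$ by symmetry. By (9), $c_0\le b_0$ on $\mathbb N$. The coefficients in (10) are nonnegative, so $c_k\le b_k$ for all $k$. Therefore
$$c_K(1)\le R\,\mathbb E\big[\psi(1+S_K)-\psi(S_K)\big]=R\,\mathbb P(-d\le S_K<d),$$
which is (7). For $d\le K$, it yields $r_K\ge r_d\ge R\,\mathbb P(S_d=d)=\kappa^{-d}R$.

For (8), let $\kappa\ge3$. We may assume $K\ge2$, since the bound is otherwise trivial. A step has characteristic function $1-\frac4\kappa\sin^2(\varphi/2)$. Fourier inversion with $x=\sin(\varphi/2)$ gives
$$\mathbb P(S_K\in\{j,j+1\})\le\frac2\pi\int_{-1}^1\Big|1-\frac{4x^2}\kappa\Big|^Kdx.$$

Where $4x^2\le\kappa$, the integrand is at most $\exp(-4Kx^2/\kappa)$. This range contributes at most $\sqrt{\kappa/(\pi K)}$, and it is the whole interval if $\kappa\ge4$.

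If $\kappa=3$, bound $4x^2/3-1$ by its chord on $[\sqrt3/2,1]$. The remaining range then contributes at most
$$\frac4\pi\Big(1-\frac{\sqrt3}2\Big)\frac{3^{-K}}{K+1}<\frac{0.01}{\sqrt K},$$
while $\sqrt{3/\pi}<0.98$. In both cases the total is at most $\sqrt{\kappa/(3K)}$. The integers in $[-d,d)$ split into $d$ consecutive pairs, which proves (8). ∎

Specializing to chirps gives the following result.

**Theorem 4.** *For any $N$, $K$ and $\delta$, every model of degree $d$ with $L$ auxiliary entries satisfies*
$$r_K\ge\Big(1-d\sqrt{\frac{3+4L}{3K}}\Big)R.$$
*If $L=0$ and $d\le K$, then $r_K\ge3^{-d}R$. If, in addition, no conjugates occur, then $r_K\ge2^{-d}R$.*

*Proof.* Write $s_k=\rho_ke(\phi_k)$ and $\theta_k=(\phi_k,f_k,\tau_k)$. The sample $y[n]$ corresponds to the point $(1,n,n^2)$. These points admit $g=1$.

Conjugates correspond to the points $-(1,n,n^2)$. Treating them as independent variables cannot decrease $R$. In the enlarged pattern, a nonzero difference with first coordinate $0$ arises at most once from each sign. A difference $\pm(2,n+n',n^2+n'^2)$ determines $\{n,n'\}$. So the enlarged pattern admits $g=2$.

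The values $Y(c)$ and $t(c)$ correspond to $(1,c)$ and $(0,c)$. With conjugates, the auxiliary entries add at most $2L$ points. Each point adds at most two expressions of any given difference. Hence $g=2+4L$ is admissible, and Theorem 3 applies. ∎

Thus a model with $0<R$ and $r_K\le R/2$ must have $d^2(3+4L)\ge3K/4$. A linear model of any structure then needs at least $3K/16-3/4$ auxiliary entries. With none, the degree must be at least $\sqrt K/2$. In this sense, no choice of products of bounded order removes the cross terms.

For a general pattern, Theorem 3 says that halving the rank at bounded degree requires some lag to be repeated $\Omega(K)$ times. This is the shift structure on which ESPRIT relies.

These statements concern exact rank. They do not exclude approximate low rank, searches over trial chirp rates, or methods that exploit a small relative drop in rank.

## 4. Algorithm

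The lifting on $A^*$ has the same form as the problem in [1], so the convex iteration used there applies unchanged. We make no claim that it always reaches a feasible point. Given any feasible point with $y\ne0$, the proof of Theorem 2 yields the parameters in three steps.

1. Scan the columns of $T$ indexed by $C$ in lexicographic order. Keep those independent of the earlier ones. Their indices form $\Delta$.
2. For $p,p'\in\Delta$, form $G_0=[t(p-p')]$ and $G_m=[t(p+e_m-p')]$, $m=1,2$. By (6),
$$G_1G_0^{-1}=V\operatorname{diag}(e(f_k))V^{-1},\qquad G_2G_0^{-1}=V\operatorname{diag}(e(\tau_k))V^{-1}.$$
Joint diagonalization gives the pairs $(f_k,\tau_k)$.
3. Solve $Vs=(Y(p))_{p\in\Delta}$ for the amplitudes.

Table 1 compares the orders of the semidefinite blocks at $N=2K$.

| $N$ | Order in [1] | Upper bound from Theorem 2 |
|---:|---:|---:|
| 16 | 2,322 | 193 |
| 64 | 135,234 | 861 |
| 256 | 8,454,402 | 3,802 |

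*Table 1: Orders of the two exact liftings.*

## 5. Examples

The following models have no auxiliary entries and use no conjugates. They show how much room Theorem 4 leaves.

**Example 1.** *Let $D=3K+1$, and let $N$ be sufficiently large in terms of $K$. For each $1\le d\le D$ there is a model of degree $d$ with $R>0$ and $r_K\le(1-d/D)R$.*

The forms of degree $D$ in $N$ variables make up a space of dimension at least $N^D/D!$. Substitute $y[n]=\sum_ks_k\zeta_k^n\eta_k^{n^2}$. The result has degree at most $D$, $DN$ and $DN^2$ in each $s_k$, $\zeta_k$ and $\eta_k$, respectively. Such polynomials span a space of dimension $O_K(N^{3K})$. For large $N$, some nonzero form $Q$ of degree $D$ therefore vanishes on $\Sigma_K$.

There is a square matrix $\Psi$ of linear forms with $\Psi^D=QI$. We recall this generalized Clifford construction [17].

For a monomial, take a cyclic shift weighted by its $D$ linear factors. To add forms, suppose that $\Psi_1^D=Q_1I$ and $\Psi_2^D=Q_2I$. Let $\Pi$ be the cyclic shift of order $D$, and let $\Omega=\operatorname{diag}(e(j/D))_{0\le j<D}$. The two terms of
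$$\Psi=\Psi_1\otimes I\otimes\Pi+I\otimes\Psi_2\otimes\Omega$$
commute up to a primitive $D$th root of unity. The $q$-binomial theorem then gives $\Psi^D=(Q_1+Q_2)I$.

Take $\Phi=\Psi^d$. It is invertible wherever $Q\ne0$. On $\Sigma_K$, the matrix $\Psi$ is nilpotent, with Jordan blocks of sizes $b\le D$. Each block contributes $\min(b,d)\ge bd/D$ to the nullity of $\Phi$, which proves the claim.

In particular, degree $3K+1$ permits $r_K=0$, whereas degree at most $K$ forces $r_K\ge3^{-K}R$.

**Example 2.** *For $K=d=1$, the constant $\frac12$ in Theorem 4 cannot be increased.*

Let $m\ge1$ and $N\ge3^{2m+1}$. Index rows by the $m$-subsets $I$ of $\{0,\dots,2m\}$, and columns by its $(m+1)$-subsets $J$. Let $\partial$ be the simplicial boundary matrix. Its entry is $\pm1$ if $I\subset J$ and $0$ otherwise, and its rank is $\binom{2m}m$.

Put $\sigma(I)=\sum_{j\in I}3^j$ and $\sigma_2(I)=\sum_{j\in I}9^j$, and define
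$$\Phi(y)[I,J]=\partial[I,J]\;y[\sigma(I)+\sigma(J)].$$
For $I\subset J$, the ternary digits of $n=\sigma(I)+\sigma(J)$ determine both sets. So the nonzero entries are distinct variables. The inclusion graph is regular and bipartite, and therefore has a perfect matching. Hence $R=\binom{2m+1}m$.

On the other hand, for $I\subset J$,
$$n^2=\big(2\sigma(I)^2+\sigma_2(I)\big)+\big(2\sigma(J)^2-\sigma_2(J)\big).$$
At a single chirp, $\Phi(y)$ is therefore $\partial$ with its rows and columns rescaled. Thus $r_1/R=(m+1)/(2m+1)$, which tends to $\frac12$.

**Example 3.** *For $K=1$, the restriction $d\le K$ cannot be relaxed.*

This is the familiar cancellation behind bilinear chirp transforms. For $N\ge4m$, take
$$\Phi(y)=\big[y[j+l]\;y[3m+j-l]\big]_{0\le j,l<m}.$$
At a single chirp the terms in $jl$ cancel in the phase, so $r_1=1$. The two factors use disjoint samples. Setting all second factors to $1$ leaves an arbitrary Hankel matrix, so $R=m$.

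## 6. Conclusions

The exact rank-constrained description of chirp identifiability in [1] can be reduced from cubic to nearly linear order. Its auxiliary unknowns cannot be discarded if the model is to keep both low rank and low degree. The degree needed to replace them and make $r_K/R$ arbitrarily small is linear in $K$.

Three gaps remain:

- Without auxiliary entries, and with $N$ free, the supremum of the relative rank drop at degree $d\le\sqrt K$ lies between $d/(3K+1)$ and $d/\sqrt K$. We have not determined its order.
- For $2K<N=O(K)$, the least order of an exact lifting is known only up to a logarithmic factor.
- In the same range, the least number of unknowns lies between constant multiples of $N^{3/2}$ and $N^2\log N$.

The behavior of the smaller lifting under noise has not been analyzed.

## References

[1] Z. Yang, S. Ge, W. Wang, Pursuing the limit of chirp parameter identifiability: A computational approach, arXiv:2507.01286 (2025).

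[2] D. Yang, F. Xi, Gridless chirp parameter retrieval via constrained two-dimensional atomic norm minimization, arXiv:2503.15164 (2025).

[3] R. Roy, T. Kailath, ESPRIT: Estimation of signal parameters via rotational invariance techniques, IEEE Trans. Acoust. Speech Signal Process. 37 (1989).

[4] S. Peleg, B. Friedlander, The discrete polynomial-phase transform, IEEE Trans. Signal Process. 43 (1995).

[5] S. Barbarossa, A. Scaglione, G. B. Giannakis, Product high-order ambiguity function for multicomponent polynomial-phase signal modeling, IEEE Trans. Signal Process. 46 (1998).

[6] X. Wu, Z. Yang, P. Stoica, Z. Xu, Maximum likelihood line spectral estimation in the signal domain: A rank-constrained structured matrix recovery approach, IEEE Trans. Signal Process. 70 (2022).

[7] K. Efremenko, A. Garg, R. Oliveira, A. Wigderson, Barriers for rank methods in arithmetic complexity, arXiv:1710.09502 (2017).

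[8] A. Garg, V. Makam, R. Oliveira, A. Wigderson, More barriers for rank methods, via a "numeric to symbolic" transfer, arXiv:1904.04299 (2019).

[9] B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff, Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes, Proc. STOC (2011).

[10] Z. Dvir, A. Garg, R. Oliveira, J. Solymosi, Rank bounds for design matrices with block entries and geometric applications, Discrete Analysis (2018), arXiv:1610.08923.

[11] L. Gurvits, Classical complexity and quantum entanglement, J. Comput. System Sci. 69 (2004).

[12] V. Bhargava, M. Bläser, G. Jindal, A. Pandey, A deterministic PTAS for the algebraic rank of bounded degree polynomials, Proc. SODA (2019).

[13] R. E. Curto, L. A. Fialkow, Solution of the truncated complex moment problem for flat data, Mem. Amer. Math. Soc. 119 (1996).

[14] T. Sauer, Prony's method in several variables: Symbolic solutions by universal interpolation, J. Symbolic Comput. 84 (2018).

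[15] G. Petridis, New proofs of Plünnecke-type estimates for product sets in groups, Combinatorica 32 (2012).

[16] G. Kempf, L. Ness, The length of vectors in representation spaces, Lecture Notes in Math. 732 (1979).

[17] J. Backelin, J. Herzog, H. Sanders, Matrix factorizations of homogeneous polynomials, Lecture Notes in Math. 1352 (1988).
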